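# WHICH FREQUENCIES MATTER IN THE OPTIMAL CONTROL OF ALMOST-PERIODIC MOTIONS WITH EXPONENTIAL DICHOTOMY?

Claude

*Autonomous unpublished manuscript*

In Ivanov's convexified problem of almost-periodic (a.p.) optimal control [1], the frequencies of the control are confined to a prescribed group Δ. The dependence of the optimal cost on Δ is determined here for non-cyclic Δ, the infimum being taken over processes whose variational system is exponentially dichotomous. Only rational combinations of the frequencies of the data matter, and apart from one approximation property the dependence on them is arbitrary. If every control produces exactly one such process, only integer combinations matter. It follows that an optimal process of this class, if sufficiently smooth in its phases, satisfies relations of Manley–Rowe type which the maximum principle does not imply. For data with Lipschitz state derivatives, half a mean-square derivative of the trajectory and of the adjoint is sufficient, and the exponent 1/2 is sharp. Necessary conditions for a.p. problems, and the tools for them, were developed in [1–4]. Periodic and a.p. problems were compared in [4].

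**1.** For a function $g$ on $\mathbb R$ with values in a Banach space put

$$\|g\|=\sup_t|g(t)|,\qquad \|g\|_S=\sup_t\int_t^{t+1}|g|\,ds,\qquad M\{g\}=\lim_{T\to\infty}\frac1T\int_0^Tg\,dt,$$

and also $\|g\|_2^2=M\{|g|^2\}$, $g_\lambda=M\{ge^{-i\lambda t}\}$. The group generated by the Fourier exponents of $g$ is denoted by $\operatorname{Mod}(g)$. We use the elementary theory of a.p. functions [5]. In particular, a Bohr (Stepanov) a.p. function $g$ is a limit in $\|\cdot\|$ (in $\|\cdot\|_S$) of trigonometric polynomials with exponents in $\operatorname{Mod}(g)$.

Let $V\subset\mathbb R^n$ be open and let $U$ be a compact subset of a Euclidean space. The data are functions $f:\mathbb R\times V\times U\to\mathbb R^n$ and $f_0:\mathbb R\times V\times U\to\mathbb R$. As in [1], we assume that $f,f'_x,f_0,f'_{0x}$ are continuous, and Bohr a.p. in $t$ uniformly on $K\times U$ for every compact $K\subset V$. Fix a countable group $\Lambda\subset\mathbb R$ containing all the Fourier exponents of $f$ and $f_0$, and hence those of their derivatives. Its rational span is denoted by $\mathbb Q\Lambda$.

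A *control* is a map $\mu$ from $\mathbb R$ to the probability measures on $U$ such that $\langle\mu(t),\varphi\rangle$ is Stepanov a.p. for every $\varphi\in C(U)$. The exponents of these functions generate a countable group $\operatorname{Mod}(\mu)$. We write $f(t,x,\mu)$ for $\langle\mu(t),f(t,x,\cdot)\rangle$, and likewise for the other data.

A system $\dot y=A(t)y$ with bounded measurable coefficients and fundamental matrix $Z$ is *exponentially dichotomous*, with constants $\gamma,\sigma>0$, if for some projection $P$ the Green's function

$$G(t,s)=\begin{cases}Z(t)PZ^{-1}(s),&t\ge s,\\ -Z(t)(I-P)Z^{-1}(s),&t<s\end{cases}$$

satisfies $|G(t,s)|\le\gamma e^{-\sigma|t-s|}$.

*Definition 1.1.* A *process* is a pair $(x,\mu)$ in which $\mu$ is a control and $x$ is a Bohr a.p. solution of

$$\dot x=f(t,x,\mu)\tag{1.1}$$

with values in a compact subset of $V$. Its cost is $J(x,\mu)=M\{f_0(t,x,\mu)\}$. The process is *regular* if the variational system $\dot y=f'_x(t,x,\mu)y$ is exponentially dichotomous. For a subgroup $\Delta\subset\mathbb R$ put

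$$v(\Delta)=\inf\{J(x,\mu):\ (x,\mu)\text{ is regular},\ \operatorname{Mod}(\mu)\subset\Delta\},\tag{1.2}$$

where $\inf\varnothing=+\infty$.

The number $v(\Delta)$ equals the infimum over all processes with $\operatorname{Mod}(\mu)\subset\Delta$ whenever that infimum is attained at a regular process, which is the hypothesis of the maximum principle in [1]. The same is true when all processes are regular. An example is $V=\mathbb R^n$, $f=A(t)x+g(t,u)$, with $A$ exponentially dichotomous.

For a regular process the adjoint system

$$\dot p=-pf'_x(t,x,\mu)+f'_{0x}(t,x,\mu)\tag{1.3}$$

has a unique bounded solution $p$, which is Bohr a.p. The maximum principle [1] is a condition on the Pontryagin function, which we take with the sign $H=pf-f_0$.

**2.** Enlarging $\Delta$ can only lower $v(\Delta)$. We ask which added frequencies actually lower it. For a subgroup $E\subset\mathbb Q\Lambda$ let

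$$w(E)=\inf\{J(x,\mu):\ (x,\mu)\text{ is regular},\ \operatorname{Mod}(\mu)\cap\mathbb Q\Lambda\subset E\}.$$

In this infimum the control may use any number of frequencies independent of the data. Recall that a subgroup of $\mathbb R$ is either cyclic (possibly zero) or dense.

*Theorem 2.1.* For every non-cyclic subgroup $\Delta\subset\mathbb R$,

$$v(\Delta)=w(\Delta\cap\mathbb Q\Lambda).\tag{2.1}$$

Moreover, for every subgroup $E\subset\mathbb Q\Lambda$,

$$w(E)=\inf\{w(F):\ F\text{ is a finitely generated subgroup of }E\}.\tag{2.2}$$

For autonomous data, all non-cyclic groups therefore give the same value. For example, $v(\mathbb Z+\sqrt2\,\mathbb Z)=v(\mathbb Q)=v(\mathbb R)$. If the data contain two incommensurable frequencies, then $v(\mathbb Q\Lambda)=v(\mathbb R)$, and adjoining rationally independent frequencies to $\Lambda$ does not lower $v(\Lambda)$.

A finite-valued $w$ is subject to no restriction other than (2.2).

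*Theorem 2.2.* Let $\Lambda$ be a countable subgroup of $\mathbb R$, and let $w$ be any real-valued function on the subgroups of $\mathbb Q\Lambda$ which satisfies (2.2). There are $C^\infty$ data with exponents in $\Lambda$, with $V=\mathbb R^2$ and $U=[-1,1]$, such that (2.1) holds for every subgroup $\Delta$. For these data, (1.2) is unchanged if non-regular processes are admitted.

Thus subharmonics, the elements of $\mathbb Q\Lambda\setminus\Lambda$, can be profitable. For non-cyclic $\Delta$ this is impossible when the control determines the response.

*Theorem 2.3.* Suppose that every control belongs to exactly one regular process. Then $v(\Delta)=w(\Delta\cap\Lambda)$ for every non-cyclic $\Delta$. In particular, $v(\Lambda)=v(\mathbb R)$ if $\Lambda$ is non-cyclic.

This applies to the systems $\dot x=A(t)x+g(t,u)$ mentioned above, with an arbitrary cost. The closest earlier comparison known to us is that of Pennequin [4], who shows that for autonomous concave maximization problems the solvability of the a.p. problem reduces to that of a stationary one. No convexity is assumed here, and stationary processes need not be optimal (Remark 7.1).

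By Theorem 2.1, a process that is optimal for one non-cyclic group must withstand competitors whose frequencies lie outside that group. This gives additional necessary conditions.

*Theorem 2.4.* Let $\Delta$ be non-cyclic, and let $(x,\mu)$ be a regular process with $\operatorname{Mod}(\mu)\subset\Delta$ and $J(x,\mu)=v(\Delta)$. Let $p$ be the bounded solution of (1.3), and let $\ell:\mathbb R\to\mathbb R$ be an additive map, not necessarily continuous, which vanishes on $\Lambda$. Assume one of the following conditions:

(i) $\sum_\lambda\ell(\lambda)^2|x_\lambda|^2<\infty$;

(ii) $f'_x$ and $f'_{0x}$ are locally Lipschitz in $x$, uniformly in $(t,u)$, and $\sum_\lambda|\ell(\lambda)|\,(|x_\lambda|^2+|p_\lambda|^2)<\infty$.

Then

$$\sum_\lambda\ell(\lambda)\,p_{-\lambda}x_\lambda=0.\tag{2.3}$$

Subject to (i) or (ii), there is one relation for each frequency of the process that is independent of the data. For autonomous data we can take $\Lambda=\{0\}$ and $\ell(\lambda)=\lambda$. Then (i) holds automatically, by Bessel's inequality for $\dot x$, and (2.3) becomes

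$$M\{p\dot x\}=0.\tag{2.4}$$

In periodic optimization, (2.4) is the classical condition for a *free* period [6, 7]. For smooth invariant tori, sums like (2.3) are the actions, which are the derivatives of the averaged Lagrangian with respect to the frequencies [8, 9]. Their form is that of the Manley–Rowe relations [10]. In Theorem 2.4, however, $\Delta$ is fixed and may be countable, so that no continuous variation of the frequencies need be admissible. The control is only measurable, and the smoothness required in (ii) is the least possible on its scale.

*Theorem 2.5.* There are data with $\Lambda=\mathbb Z$ and $V=\mathbb R^{14}$, where $f=Ax+g(t,u)$ with a constant stable matrix $A$ and $f_0$ is quadratic in $x$, having the following property. For some process that is optimal among all processes, and some additive $\ell$ vanishing on $\Lambda$,

$$\sum_\lambda|\ell(\lambda)|^\alpha(|x_\lambda|^2+|p_\lambda|^2)<\infty\quad\text{for all }\alpha\in(0,1),$$

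while the sum in (2.3) has only two non-zero terms and does not vanish.

Sections 3–7 contain the proofs. The remarks at the end show that cyclic groups and non-regular processes must be excluded from Theorem 2.1, and that (2.3) is not a consequence of the maximum principle.

**3.** By a *character* we mean any homomorphism $\theta$ of $\mathbb R$ into the unit circle, continuous or not. Characters carry the topology of pointwise convergence, and $\Lambda^\perp$ is the group of those equal to 1 on $\Lambda$.

By Kronecker's theorem, on any countable set $\theta$ is the limit of a sequence $\lambda\mapsto e^{i\lambda s_k}$. If this set contains $\operatorname{Mod}(g)$, the translates $g(\cdot+s_k)$ converge to the function $g^\theta$ with Fourier coefficients $\theta(\lambda)g_\lambda$. The convergence is in $\|\cdot\|$ for Bohr a.p. functions and in $\|\cdot\|_S$ for Stepanov a.p. functions. The map $g\mapsto g^\theta$ preserves norms, means and products of bounded functions, and $g^\theta$ depends continuously on $\theta$. These facts are clear for polynomials and follow in general by approximation.

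For a control $\mu$, pass to a subsequence along which $\langle\mu(t+s_k),\varphi\rangle$ converges almost everywhere for a countable dense set of $\varphi$. This gives a control $\mu^\theta$ with $\langle\mu^\theta,\varphi\rangle=\langle\mu,\varphi\rangle^\theta$.

Given a compact $K\subset V$, regard

$$\Phi_\mu(t)=(f,f'_x,f_0,f'_{0x})(t,\cdot,\mu)$$

as a continuous function on $K$, with the maximum norm. On $\mathbb R\times K\times U$ the data are uniform limits of finite sums of terms $e^{i\lambda t}a(x)\varphi(u)$ with $\lambda\in\Lambda$. Hence $\Phi_\mu$ is bounded and Stepanov a.p., and $\|\Phi_{\mu_j}-\Phi_\mu\|_S\to0$ whenever $\|\langle\mu_j-\mu,\varphi\rangle\|_S\to0$ for every $\varphi$. For the same reason, $\Phi_{\mu^\theta}=\Phi_\mu^\theta$ when $\theta\in\Lambda^\perp$.

Let $(x,\mu)$ be a regular process with running cost $c=f_0(t,x,\mu)$, and let $\theta\in\Lambda^\perp$. Passing to the limit in the translated integral equations shows that $(x^\theta,\mu^\theta)$ is a process. Its running cost is $c^\theta$, and $p^\theta$ solves its adjoint system.

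Call a family $\mathcal P$ of regular processes *uniform* if its trajectories lie in one compact set $K_0\subset V$ and its variational systems have common dichotomy constants. We then take for $K$ a compact neighbourhood of $K_0$ in $V$.

*Definition 3.1.* Let $\mu_j$ be controls, and let $y_j$ be piecewise continuous Stepanov a.p. functions. The sequence $(y_j,\mu_j)$ *follows* a uniform family $\mathcal P$ if, for any $N,\epsilon>0$ and all sufficiently large $j$, for every $\tau\in\mathbb R$ there are $(x,\mu)\in\mathcal P$ and $s\in\mathbb R$ with

$$\sup_{|t|\le N}|y_j(\tau+t)-x(s+t)|+\int_{-N}^N|\Phi_{\mu_j}(\tau+t)-\Phi_\mu(s+t)|\,dt<\epsilon.\tag{3.1}$$

In verifying (3.1) we may use $(x^\theta,\mu^\theta)$, $\theta\in\Lambda^\perp$, in place of $(x,\mu)$, since $x^\theta$ and $\Phi_{\mu^\theta}$ are limits of simultaneous translates of $x$ and $\Phi_\mu$.

The next two lemmas are versions of the perturbation theorem of Sacker and Sell [11] and of the shadowing lemma (see [12], and compare [2]). We prove them in the form needed.

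*Lemma 3.1.* If $(y_j,\mu_j)$ follows a uniform family, there are $r,\gamma,\sigma>0$ such that, for all large $j$, every system $\dot y=A(t)y$ with $\|A-f'_x(\cdot,y_j,\mu_j)\|\le r$ is exponentially dichotomous with constants $\gamma,\sigma$.

*Proof.* Let $B_k$ be the transition matrix of $A$ from time $k$ to time $k+1$, and put $(L\xi)_k=\xi_{k+1}-B_k\xi_k$. Exponential dichotomy is equivalent to the invertibility of $L$ on bounded two-sided sequences [13, Theorem 7.6.5]. The entries of $L^{-1}$ are then $G(k,l+1)$.

For each integer $m$ apply (3.1) with $\tau=m$ and an integer $N$. Let $L^{(m)}$ be the operator of the corresponding variational system, translated so that time $s$ becomes time $m$. Its inverse $W^{(m)}$ satisfies $|W^{(m)}_{kl}|\le Ce^{-2\sigma|k-l|}$, where $C$ and $\sigma$ depend only on the family.

The operator $L-L^{(m)}$ is block diagonal, and its entries $D^{(m)}_k$ are uniformly bounded for $r\le1$. By Gronwall's inequality, those with $|k-m|<N$ are uniformly small when $\epsilon$ and $r$ are small. Put $Y_{kl}=W^{(l)}_{kl}$ and $Y'_{kl}=W^{(k)}_{kl}$. Then

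$$(LY-I)_{kl}=D^{(l)}_kW^{(l)}_{kl},\qquad (Y'L-I)_{kl}=W^{(k)}_{kl}D^{(k)}_l.\tag{3.2}$$

Consider the Banach algebra of block matrices $S$ with norm $\sum_de^{\sigma|d|}\sup_k|S_{k+d,k}|$. The norms of $Y$ and $Y'$ are at most a fixed $C'$. Choosing first $N$ large and then $\epsilon,r$ small makes the norms of both matrices in (3.2) at most $1/2$. So $L$ has an inverse in this algebra, of norm at most $2C'$. This gives the estimate for $G$ at integer points, and the uniform bound on $A$ extends it to all points. ∎

*Lemma 3.2.* If $(y_j,\mu_j)$ follows a uniform family, then for large $j$ there are regular processes $(x_j,\mu_j)$ with $\|x_j-y_j\|\to0$. If the family consists of one process $(x,\mu)$, then also $J(x_j,\mu_j)\to J(x,\mu)$.

*Proof.* On each interval $[k,k+1)$ let $\bar y_j$ solve (1.1) with control $\mu_j$ and initial value $y_j(k)$. By (3.1) and Gronwall's inequality, $\bar y_j$ is well defined for large $j$, $\|\bar y_j-y_j\|\to0$, and the jumps $d_k$ of $\bar y_j$ tend to zero uniformly in $k$.

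Let $G$ be the Green's function of $A=f'_x(t,\bar y_j,\mu_j)$, given by Lemma 3.1, and let

$$h(t,z)=f(t,\bar y_j+z,\mu_j)-f(t,\bar y_j,\mu_j)-A(t)z.$$

On a small ball of bounded measurable functions, with radius independent of $j$, the map

$$z\mapsto\int_{\mathbb R}G(\cdot,s)h(s,z(s))\,ds-\sum_kG(\cdot,k)d_k$$

has Lipschitz constant at most $1/2$. Its value at $0$ tends to zero, so it has a fixed point $z_j$ with $\|z_j\|\to0$. The jumps of $z_j$ cancel those of $\bar y_j$, and $x_j=\bar y_j+z_j$ solves (1.1). Its variational system is dichotomous by Lemma 3.1.

To prove that $x_j$ is Bohr a.p., let $\tau$ be a common Stepanov $\epsilon$-almost period of $y_j$ and $\Phi_{\mu_j}$. Such $\tau$ are relatively dense. The function $z=x_j(\cdot+\tau)-x_j$ has a Lipschitz constant independent of $j$, and $\|z\|_S\le\epsilon+2\|x_j-y_j\|$. Thus $\|z\|$ is as small as we wish when $j$ is large and $\epsilon$ is small. Furthermore,

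$$\dot z=\Big(\int_0^1f'_x(t,x_j+sz,\mu_j)\,ds\Big)z+b(t),\qquad\|b\|_S\le\epsilon.$$

Lemma 3.1 now gives $\|z\|\le C\epsilon$ for every large $j$ and all small $\epsilon$, as required.

Finally, the averages of $f_0(t,x,\mu)$ over intervals of length $2N$ tend to $J(x,\mu)$ as $N\to\infty$, uniformly in the position of the interval. Together with (3.1), this proves the convergence of the costs. ∎

Call a control *polynomial* if it is a finite sum $\sum e^{i\lambda t}\mu_\lambda$ with complex measures $\mu_\lambda$.

*Corollary 3.1.* The cost of a regular process $(x,\mu)$ is a limit of costs of regular processes whose controls are polynomial, with exponents in $\operatorname{Mod}(\mu)$.

*Proof.* Let $k_j$ be Bochner–Fejér kernels for $\operatorname{Mod}(\mu)$. These are non-negative trigonometric polynomials of mean 1, with exponents in this group, whose coefficients tend to 1 on it. The formula

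$$\langle\mu_j(t),\varphi\rangle=M_s\{k_j(s)\langle\mu(t-s),\varphi\rangle\}$$

defines polynomial controls with $\|\langle\mu_j-\mu,\varphi\rangle\|_S\to0$. So $(x,\mu_j)$ follows $\{(x,\mu)\}$, and Lemma 3.2 applies. ∎

**4.** *Proof of Theorem 2.1.* The group of a polynomial control is finitely generated, and so is its intersection with $\mathbb Q\Lambda$. Hence (2.2) follows from Corollary 3.1. The inequality $v(\Delta)\ge w(\Delta\cap\mathbb Q\Lambda)$ is immediate.

For the reverse inequality, take a regular process with $\operatorname{Mod}(\mu)\cap\mathbb Q\Lambda\subset\Delta$. We must show that $v(\Delta)\le J(x,\mu)$, and by Corollary 3.1 we may assume that $\mu$ is polynomial.

Put $F=\operatorname{Mod}(\mu)$. The group $F/(F\cap\mathbb Q\Lambda)$ is finitely generated and torsion-free. Therefore

$$F=(F\cap\mathbb Q\Lambda)\oplus\mathbb Z\omega_1\oplus\dots\oplus\mathbb Z\omega_d,$$

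where the $\omega_k$ are rationally independent modulo $\mathbb Q\Lambda$. Choose $\mathbb Q$-linear maps $\ell_k:\mathbb R\to\mathbb Q$ which vanish on $\Lambda$ and satisfy $\ell_k(\omega_l)=\delta_{kl}$. Since $\Delta$ is dense, there are $\omega_{k,j}\in\Delta$ tending to $\omega_k$ as $j\to\infty$. Put

$$S_j\lambda=\lambda+\sum_k(\omega_{k,j}-\omega_k)\ell_k(\lambda),\qquad \theta_j(t)(\lambda)=e^{it(S_j\lambda-\lambda)}.$$

Then $S_jF\subset\Delta$ and $\theta_j(t)\in\Lambda^\perp$. Also $\theta_j(\tau+t)=\theta_j(\tau)\theta_j(t)$, and $\theta_j(t)\to1$ uniformly for bounded $t$. Define

$$y_j(t)=x^{\theta_j(t)}(t),\qquad \mu_j(t)=\mu^{\theta_j(t)}(t)=\sum_\lambda e^{itS_j\lambda}\mu_\lambda.$$

Each $\mu_j(t)$ is a probability measure, so $\mu_j$ is a control with $\operatorname{Mod}(\mu_j)\subset\Delta$. Approximating $x$ uniformly by polynomials shows that $y_j$ is Bohr a.p.

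The function $g=(x,\Phi_\mu)$ is Bohr a.p., because $\mu$ is polynomial, and $(y_j,\Phi_{\mu_j})(t)=g^{\theta_j(t)}(t)$. Moreover,

$$|g^{\theta_j(\tau+t)}(\tau+t)-g^{\theta_j(\tau)}(\tau+t)|\le\|g^{\theta_j(t)}-g\|\to0$$

uniformly for $\tau\in\mathbb R$ and $|t|\le N$. So $(y_j,\mu_j)$ follows $\{(x,\mu)\}$. Lemma 3.2 gives regular processes with $v(\Delta)\le J(x_j,\mu_j)\to J(x,\mu)$. ∎

*Proof of Theorem 2.2.* By (2.2), $w$ is non-increasing under inclusion. Write $w_0=w(\{0\})$. Assign to each of the countably many finitely generated $F\subset\mathbb Q\Lambda$ a disc of radius 2 in $\mathbb C=\mathbb R^2$, the centres being distinct multiples of 5. Outside these discs put $f=0$ and $f_0=w_0$.

In the disc assigned to $F$, let $z$ be the coordinate measured from the centre. Let $\lambda_1,\dots,\lambda_d$ be a basis of $F$, and let $\kappa$ run over the characters of the finite group $F/(F\cap\Lambda)$. Put

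$$\zeta_\kappa(t)=\sum_{k=1}^d\epsilon^k\kappa(\lambda_k)e^{i\lambda_kt}.$$

For small $\epsilon>0$ we have $|\zeta_\kappa|\le1$, and for $\kappa\ne\kappa'$ the first non-zero term of $\zeta_\kappa-\zeta_{\kappa'}$ dominates the sum of the others. Hence there is $r\in(0,1/4)$ with $|\zeta_\kappa(t)-\zeta_{\kappa'}(t)|>4r$ for all $t$ and all $\kappa\ne\kappa'$.

Take a smooth function $\varphi$ equal to 1 for $|z|\le r$ and to 0 for $|z|\ge2r$. With $C_F=4\epsilon^{-2d}(w_0-w(F))\ge0$, define

$$f=\sum_\kappa\varphi(z-\zeta_\kappa)\,(\dot\zeta_\kappa+\zeta_\kappa-z),$$

$$f_0=w_0+\sum_\kappa\varphi\big(2(z-\zeta_\kappa)\big)\big[w(F)-w_0+C_F(u-\operatorname{Re}\zeta_\kappa)^2\big].$$

These are smooth functions of the phases $e^{i\lambda_kt}$, and they are unchanged when the phases are multiplied by $\kappa(\lambda_k)$. Their exponents therefore lie in $F$ and in the kernel of every $\kappa$, that is, in $F\cap\Lambda$.

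A solution which meets a tube $|z-\zeta_\kappa(t)|\le r$ remains in it, and $z-\zeta_\kappa$ decays like $e^{-t}$. If this solution is a.p., it coincides with $\zeta_\kappa$. Every process that avoids the tubes has cost $w_0$.

The processes $(\zeta_\kappa,\mu)$ are regular, and their cost is

$$w(F)+C_FM\{\langle\mu,(u-\operatorname{Re}\zeta_\kappa)^2\rangle\}.$$

Let $\operatorname{Mod}(\mu)\subset\Delta$. If $F\subset\Delta$, the least such cost is $w(F)$, attained at $u=\operatorname{Re}\zeta_\kappa$. Otherwise some $\lambda_k$ is not in $\Delta$. By the inequalities of Jensen and Bessel the mean is then at least $\epsilon^{2d}/4$, so the cost is at least $w_0$.

Since the group $F=\{0\}$ is always available, the infima over regular processes and over all processes both equal $\inf_{F\subset\Delta}w(F)=w(\Delta\cap\mathbb Q\Lambda)$. ∎

**5.** The remaining arguments use a variation which shifts the phases at equally spaced instants. It plays the part that the periodic needle variation plays in [1]. Given $\chi\in\Lambda^\perp$ and $T\ge1$, put

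$$\tilde g(t)=g^{\chi^k}(t)\quad\text{for }kT\le t<(k+1)T,\quad k\in\mathbb Z.\tag{5.1}$$

The same formula defines $\tilde\mu$ for a control $\mu$. For a group $E\subset\mathbb R$ let

$$E_T=\{\lambda+\beta/T:\ \lambda\in E,\ \beta\in\mathbb R,\ e^{i\beta}=\chi(\lambda)\}.$$

This is a group containing $2\pi/T$.

*Lemma 5.1.* If $g$ is Stepanov a.p. with $\operatorname{Mod}(g)\subset E$, then $\tilde g$ is Stepanov a.p. with $\operatorname{Mod}(\tilde g)\subset E_T$. Given a countable group $\Gamma$, the following statements hold for all $T$ outside a countable set:

(a) $E_T\cap\mathbb Q\Lambda=E\cap\mathbb Q\Lambda\cap\ker\chi$ for every subgroup $E\subset\Gamma$;

(b) $M\{\tilde g\}=M\{g\}$ if $\operatorname{Mod}(g)\subset\Gamma$;

(c) if in addition $g$ is Bohr a.p., then $N^{-1}\sum_{k=1}^N\tilde g(kT)\to M\{g\}$.

*Proof.* We have $\|\tilde g\|_S\le2\|g\|_S$, and $\|\tilde g\|\le\|g\|$ in the Bohr case. So the assertions about functions need only be checked for $g=e^{i\lambda t}$. If $e^{i\beta}=\chi(\lambda)$, then $\tilde g=e^{i\lambda t+i\beta\lfloor t/T\rfloor}$ is the product of $e^{i(\lambda+\beta/T)t}$ and a bounded $T$-periodic function. This proves the first assertion.

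Exclude the countably many $T$ for which $\lambda+\beta/T\in\mathbb Q\Lambda$ for some $\lambda\in\Gamma$ and some $\beta\ne0$ with $e^{i\beta}=\chi(\lambda)$. Then (a) holds. For non-zero $\lambda\in\Gamma$, none of the exponents $\lambda+\beta/T$ is now zero, which gives (b). Equivalently, $\chi(\lambda)e^{i\lambda T}\ne1$. Since $\tilde g(kT)=(\chi(\lambda)e^{i\lambda T})^k$, this gives (c). ∎

*Proof of Theorem 2.3.* We first show that

$$w(F\cap\ker\chi)\le w(F)\quad\text{for all subgroups }F\subset\mathbb Q\Lambda\text{ and all }\chi\in\Lambda^\perp.\tag{5.2}$$

Let $(x,\mu)$ be regular, with $\operatorname{Mod}(\mu)\cap\mathbb Q\Lambda\subset F$ and running cost $c$. Fix $u_0\in U$. For $b\in[0,1]$ put $\mu_b=b\mu+(1-b)\delta_{u_0}$, and let $(x_b,\mu_b)$ be the corresponding regular process.

If $b_j\to b$, then $(x_b,\mu_{b_j})$ follows $\{(x_b,\mu_b)\}$. Lemma 3.2 and uniqueness give $\|x_{b_j}-x_b\|\to0$, and Lemma 3.1 gives common dichotomy constants for large $j$. By the compactness of $[0,1]$, the family $\mathcal P=\{(x_b,\mu_b)\}$ is uniform. The process $(x_0^\chi,\delta_{u_0})$ is regular, by Lemma 3.1 applied to a constant sequence. Hence $x_0^\chi=x_0$.

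Fix a small $\delta>0$. Choose a continuous 1-periodic function $b(\cdot)$ with values in $[0,1]$, equal to 0 near the integers and to 1 on $[\delta,1-\delta]$. For $kT\le t<(k+1)T$ put

$$y(t)=x_{b(t/T)}^{\chi^k}(t),\qquad \nu(t)=b(t/T)\tilde\mu(t)+(1-b(t/T))\delta_{u_0}.$$

Piecewise linear interpolation in $b$ represents $y$ as a uniform limit of finite sums $\sum_l\varphi_l(b(t/T))\tilde x_{b_l}(t)$, so $y$ is Stepanov a.p. The map $\nu$ is a control with exponents in $(\operatorname{Mod}\mu)_T$.

Let $T\to\infty$ through values allowed by Lemma 5.1 for $\Gamma=\operatorname{Mod}(\mu)+\operatorname{Mod}(c)$. Consider an interval of fixed length $2N$. If it contains a point $kT$, then for large $T$ we have $(y,\nu)=(x_0,\delta_{u_0})$ throughout it. If it does not, then $k$ is constant on it and $b(t/T)$ is nearly constant. Hence $(y,\nu)$ follows $\mathcal P$.

Lemma 3.2 gives regular processes $(\xi,\nu)$ with $\|\xi-y\|\to0$. We have $f_0(t,y,\nu)=\tilde c(t)$ wherever $b(t/T)=1$, and $M\{\tilde c\}=J(x,\mu)$. Therefore

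$$|J(\xi,\nu)-J(x,\mu)|\le C\delta+o(1),$$

with $C$ independent of $\delta$. By Lemma 5.1(a), $\operatorname{Mod}(\nu)\cap\mathbb Q\Lambda\subset F\cap\ker\chi$. This proves (5.2).

Now let $F\subset\mathbb Q\Lambda$ be finitely generated, so that $F\cap\Lambda$ has finite index in $F$. If $F\not\subset\Lambda$, some $\chi\in\Lambda^\perp$ is non-trivial on $F$. Then $F\cap\ker\chi$ is a smaller group which still contains $F\cap\Lambda$. Finitely many applications of (5.2) give $w(F\cap\Lambda)\le w(F)$. By (2.2), $w(E)=w(E\cap\Lambda)$ for every subgroup $E\subset\mathbb Q\Lambda$, and (2.1) completes the proof. ∎

**6.** *Proof of Theorem 2.4.* Let $h$ tend to zero along any sequence of non-zero numbers, and put $\chi=e^{ih\ell}$. Then $\chi\in\Lambda^\perp$ and $\chi\to1$. Let $\Gamma$ be generated by $\Lambda$ and the exponents of $x,\mu,p$. For each $h$ choose $T\in[1,2]$ allowed by Lemma 5.1, and form $\tilde x,\tilde\mu,\tilde p$ by (5.1). The constants $C$ below do not depend on $h$.

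An interval of length $2N$ meets at most $2N+2$ of the intervals in (5.1). Also $\|g^{\chi^k}-g^{\chi^l}\|\le|k-l|\,\|g^\chi-g\|$, and the same holds for $\|\cdot\|_S$. Hence $(\tilde x,\tilde\mu)$ follows $\{(x,\mu)\}$. By Lemma 3.2 there are regular processes $(\xi,\tilde\mu)$ for which $z=\xi-\tilde x$ tends to zero uniformly.

By Lemma 5.1(a), $\operatorname{Mod}(\tilde\mu)\cap\mathbb Q\Lambda\subset\Delta$. So, although $\tilde\mu$ need not be admissible for $\Delta$, Theorem 2.1 and Lemma 5.1(b) give

$$J(\xi,\tilde\mu)\ge v(\Delta)=J(x,\mu)=M\{f_0(t,\tilde x,\tilde\mu)\}.\tag{6.1}$$

Let $d_k$ and $b_k$ be the jumps of $\tilde x$ and $\tilde p$ at $kT$:

$$d_k=(x^\chi-x)^{\chi^{k-1}}(kT),\qquad b_k=(p^\chi-p)^{\chi^{k-1}}(kT).$$

For a bounded real sequence write $m\{a_k\}=\limsup_N N^{-1}\sum_{k=1}^Na_k$. By Lemma 5.1(c), the following three means exist as limits:

$$m\{|d_k|^2\}=\|x^\chi-x\|_2^2,\qquad m\{|b_k|^2\}=\|p^\chi-p\|_2^2,$$

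$$m\{\tilde p(kT-)d_k\}=M\{p(x^\chi-x)\}.\tag{6.2}$$

Between the points $kT$, both $\xi$ and $\tilde x$ solve (1.1) with control $\tilde\mu$. There

$$\dot z=Az,\qquad A(t)=\int_0^1f'_x(t,\tilde x+sz,\tilde\mu)\,ds,$$

while at $kT$ the function $z$ jumps by $-d_k$. By Lemma 3.1 this system is dichotomous with constants independent of small $h$. Since $z$ is bounded, $z(t)=-\sum_kG(t,kT)d_k$.

Let $z_k$ be the supremum of $|z|$ on $[kT,(k+1)T)$. The Cauchy–Schwarz inequality gives $z_k^2\le C\sum_le^{-\sigma|k-l|}|d_l|^2$. As the $d_l$ are bounded, averaging yields

$$m\{z_k^2\}\le C\|x^\chi-x\|_2^2.\tag{6.3}$$

Between the points $kT$, the function $\tilde p$ solves the adjoint system along $(\tilde x,\tilde\mu)$. Hence

$$\frac d{dt}(\tilde pz)=f'_{0x}(t,\tilde x,\tilde\mu)z+\tilde p\,\big(A-f'_x(t,\tilde x,\tilde\mu)\big)z.$$

If $\varpi$ is a common modulus of continuity in $x$ of $f'_x$ and $f'_{0x}$ on $K$, it follows that

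$$\Big|f_0(t,\xi,\tilde\mu)-f_0(t,\tilde x,\tilde\mu)-\frac d{dt}(\tilde pz)\Big|\le C|z|\,\varpi(|z|).\tag{6.4}$$

At the points $kT$ we have

$$(\tilde pz)(kT-)-(\tilde pz)(kT)=\tilde p(kT-)d_k-b_kz(kT).$$

Integrate (6.4) over $[0,NT]$, divide by $N$ and let $N\to\infty$. Using (6.1)–(6.3), we obtain

$$M\{p(x^\chi-x)\}\ge-C\|p^\chi-p\|_2\|x^\chi-x\|_2-C\,m\{z_k\varpi(z_k)\}.\tag{6.5}$$

We claim that the right-hand side is $o(|h|)$. By Parseval's identity,

$$\|x^\chi-x\|_2^2=\sum_\lambda|e^{ih\ell(\lambda)}-1|^2|x_\lambda|^2,$$

and similarly for $p$. In case (i), $\|x^\chi-x\|_2=O(|h|)$ and $\|p^\chi-p\|_2\to0$. The last term of (6.5) is then at most $C\varpi(\|z\|)\|x^\chi-x\|_2=o(|h|)$ in modulus.

In case (ii), the inequality $|e^{ia}-1|^2\le2|a|$ and dominated convergence show that $\|x^\chi-x\|_2^2$ and $\|p^\chi-p\|_2^2$ are both $o(|h|)$. Here $\varpi(s)\le Cs$, so the last term is $o(|h|)$ by (6.3). The claim is proved.

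In either case the series (2.3) converges absolutely. By dominated convergence,

$$\frac1hM\{p(x^\chi-x)\}=\sum_\lambda\frac{e^{ih\ell(\lambda)}-1}{h}\,p_{-\lambda}x_\lambda\longrightarrow i\sum_\lambda\ell(\lambda)p_{-\lambda}x_\lambda.\tag{6.6}$$

The limit is real. By (6.5) it is non-negative when $h\downarrow0$ and non-positive when $h\uparrow0$, so it is zero. ∎

**7.** *Proof of Theorem 2.5.* The mechanism is that of Whitney's function which is non-constant on a connected set of critical points [14]. A quadratic penalty for moving along a sufficiently rough curve can offset a gain that is linear in the phase. The curve is a lacunary embedding of the circle with the square root of its metric, of the kind studied by Assouad [15].

Fix an irrational $\omega\in(0,1)$ and put $\lambda_k=2^k\omega-\lfloor2^k\omega\rfloor$ for $k\ge0$. These are distinct numbers in $(0,1)$. Let $e_k$ be the standard basis of $\mathbb C^6$, with indices taken modulo 6. Let $U$ be the unit circle, write $u=e^{i(\omega t+\psi)}$, and define

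$$X(t,\psi)=\sum_{k\ge0}2^{-k/2}e^{i(2^k\psi+\lambda_kt)}e_k.$$

Let $X_t$ be its derivative at fixed $\psi$. The $k$th exponential equals $u^{2^k}e^{-i\lfloor2^k\omega\rfloor t}$. So, as functions of $(t,u)$, both $X$ and $X_t$ are continuous and $2\pi$-periodic in $t$.

A prime will denote evaluation at $(t,\psi')$. We claim that

$$|\sin(\psi-\psi')|\le8|X-X'|^2,\qquad|X_t-X_t'|\le25|X-X'|.\tag{7.1}$$

Let $\rho\in(0,\pi]$ be the distance between $\psi$ and $\psi'$ on the circle, and choose $k\ge0$ with $\pi/2<2^k\rho\le\pi$. The $k$th term of $X-X'$ has modulus between $\sqrt2\cdot2^{-k/2}$ and $2\cdot2^{-k/2}$. For $l\ge1$, the terms with indices $k+l$ and $k-l$ have moduli at most $2\cdot2^{-(k+l)/2}$ and $\pi2^{-(k+l)/2}$ respectively. Only multiples $l$ of 6 contribute to the coordinate $e_k$. Therefore

$$|X-X'|\ge\Big(\sqrt2-\frac{2+\pi}7\Big)2^{-k/2}\ge\frac23\,2^{-k/2},$$

$$|X_t-X_t'|\le\Big(2+\frac{2+\pi}{\sqrt2-1}\Big)2^{-k/2}\le15\cdot2^{-k/2}.$$

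Since $\rho\le\pi2^{-k}$, this proves (7.1).

Take the state $x=(\zeta,\eta)\in\mathbb C\times\mathbb C^6$ and the data

$$\dot\zeta=i\omega\zeta+100(u-\zeta),\qquad\dot\eta=X_t+100(X-\eta),$$

$$f_0=\operatorname{Im}(\bar\zeta u)+80|\eta-X|^2.$$

Every control belongs to exactly one process, and that process is regular. The process

$$u=\zeta=e^{i\omega t},\qquad\eta=X(t,0)\tag{7.2}$$

has cost zero. We show that no process has negative cost.

Regard a given control as a measure $\mu_t$ in the variable $\psi$, and introduce the probability measures

$$\nu_t=100\int_0^\infty e^{-100s}\mu_{t-s}\,ds.$$

Then $\dot\nu=100(\mu-\nu)$ weakly, and $\zeta=e^{i\omega t}\langle\nu,e^{i\psi}\rangle$. Put

$$a=\langle\nu,X\rangle,\qquad d=\iint|X-X'|^2\,d\mu\,d\nu,\qquad q=\frac12\iint|X-X'|^2\,d\nu\,d\nu.$$

All the means below exist, because the series for $X$ and $X_t$ converge uniformly and the moments $\langle\mu,e^{ik\psi}\rangle$, $\langle\nu,e^{ik\psi}\rangle$ are Stepanov a.p. Let $D=M\{d\}$. By (7.1),

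$$M\{\langle\mu,\operatorname{Im}(\bar\zeta u)\rangle\}=M\Big\{\iint\sin(\psi-\psi')\,\mu(d\psi)\,\nu(d\psi')\Big\}\ge-8D.\tag{7.3}$$

Differentiating $q$ and using (7.1) gives $\dot q\le100(d-2q)+50q$. Since $q$ is bounded, $M\{q\}\le2D/3$. The identity $d=\langle\mu,|X-a|^2\rangle+q$ then yields

$$M\{\langle\mu,|X-a|^2\rangle\}\ge D/3.$$

Next,

$$\frac d{dt}(\eta-a)=-100(\eta-a)+\langle\mu-\nu,X_t\rangle.$$

By (7.1) the last term has modulus at most $25\sqrt d$, so $\|\eta-a\|_2\le\sqrt D/4$. The triangle inequality gives

$$M\{\langle\mu,|X-\eta|^2\rangle\}\ge\Big(\frac1{\sqrt3}-\frac14\Big)^2D\ge\frac D{10}.$$

Together with (7.3), this proves that $J\ge0$. Thus (7.2) is optimal.

Along (7.2) the $\eta$-component of $p$ is zero. Write its $\zeta$-component as the functional $y\mapsto\operatorname{Re}(\bar Py)$. Equation (1.3) becomes $\dot P=(100+i\omega)P-ie^{i\omega t}$, so $P=ie^{i\omega t}/100$.

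Choose an additive $\ell$ with $\ell(1)=0$ and $\ell(\omega)=1$. Then $\ell(\lambda_k)=2^k$, and the weighted sum in the theorem is bounded by a multiple of $\sum_k2^{(\alpha-1)k}$, which is finite for $\alpha<1$. Only $\lambda=\pm\omega$ contribute to (2.3). For $\chi=e^{ih\ell}$ we have $M\{p(x^\chi-x)\}=(\sin h)/100$, so by (6.6) the sum in (2.3) equals $-i/100$. ∎

*Remark 7.1.* Theorems 2.1, 2.3 and 2.4 fail for cyclic groups. Take $V=\mathbb C$, $U=\{|u|\le2\}$, $\Lambda=\{0\}$ and

$$\dot z=u-z,\qquad f_0=\tfrac12|u-z-iz|^2+\tfrac14(|z|^2-1)^2.$$

Every control belongs to exactly one process, which is regular and satisfies $\operatorname{Mod}(z)\subset\operatorname{Mod}(\mu)$. The motion $z=e^{it}$ has cost zero, so $v(\Delta)=0$ for every non-cyclic $\Delta$. This infimum is attained only if $1\in\Delta$.

For $\Delta=\frac32\mathbb Z$, Jensen's inequality and Parseval's identity give

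$$J\ge\tfrac18\|z\|_2^2+\tfrac14(\|z\|_2^2-1)^2\ge\tfrac7{64}.$$

Equality holds for $z=\frac{\sqrt3}2e^{3it/2}$, $u=z+\dot z$. The adjoint of this process is represented by $P=iz/2$, and its control maximizes $H$ over $U$ at every instant. The process therefore satisfies the maximum principle for every group containing $3/2$. But $M\{p\dot x\}=9/16$. Hence (2.4) is not a consequence of the maximum principle, even in its pointwise form.

*Remark 7.2.* Regularity cannot be omitted from Theorem 2.1. Take $V=\mathbb C$, $U=\{|u|\le1\}$, $\dot z=iz$ and $f_0=|u-z|^2+(|z|^2-1)^2$. The data are autonomous, and the infimum over all processes is zero if $1\in\Delta$. If $1\notin\Delta$, Bessel's inequality gives $J\ge|z|^2+(|z|^2-1)^2\ge3/4$, whether or not $\Delta$ is dense.
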